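\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\run}{\operatorname{run}}

\begin{document}
\title{Bounded or Linear Delay: A Sharp Threshold for the Collision Channel with Addressed Acknowledgements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slotted collision channel is shared by $N$ buffered users with independent Bernoulli arrivals, each of rate $O(1/N)$. After every slot the users learn whether it was idle, a collision or a success, and after a success they learn the sender's address. Every fixed total load $\lambda<1$ can be carried with delay $O(N)$. We determine when this linear growth is necessary.

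Let $C$ be the capacity of the infinite-population Poisson channel with the same feedback; $0.487\le C\le0.674$. We prove that the minimum delay over all protocols, which may be randomized and may know the rates, is (i) bounded in $N$ if $\lambda<C$, and (ii) of order $N$ if $C<\lambda<1$. The lower bound also holds when addresses are not reported. The single load $\lambda=C$ is not treated. The proof needs neither the value of $C$ nor the form of an optimal algorithm.
\end{abstract}

\section{Introduction}

The collision channel has two standard models, and they give different answers to the question of how much traffic it can carry. With finitely many buffered users, every load below one is supportable. With infinitely many users, each holding one packet, the supportable loads end at a capacity $C<1$, whose exact value is not known.

The known protocols that support every load in the first model have a delay that grows with the number $N$ of users. The Common Information-Based Multiple Access (CIMA) protocol of Ouyang and Teneketzis \cite{OT} has delay at most $2N/(1-\lambda)$ at total load $\lambda$. Their work leaves open whether linear growth is necessary. Better use of the common feedback might, for instance, give delay $N^{2/3}$ or $N/\log N$ over a range of loads above $C$.

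We show that no such range exists when acknowledgements identify the sender and each user has rate $O(1/N)$. The optimal delay is bounded below $C$ and linear in $N$ above $C$. Thus the infinite-population capacity is exactly the load at which a finite population starts to need linear delay.

The difficulty lies in the lower bound. One would like to turn a protocol with sublinear delay into an algorithm for the Poisson model, by letting each packet play the part of a randomly chosen user. Over $o(\sqrt N)$ slots this works, because two packets rarely choose the same user. A linear lower bound requires a number of slots proportional to $N$, and then a number of packets proportional to $N$ share their user with another packet. Such packets cannot coordinate, and they cause collisions that the protocol would never have seen. An arbitrary adaptive protocol has no guarantee after even one wrong feedback symbol. Our main step shows that these errors can be concealed at a small cost, whatever the protocol does.

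\subsection*{Related Work}

For the Poisson model, the tree algorithms of \cite{Cap,TM} were refined into the first-come first-served splitting algorithm, which has throughput $0.487$ \cite{Gal}. Pippenger \cite{Pip} proved by a counting argument that the capacity is below one. Molle \cite{Mol} obtained the bound $0.6731$ by giving the algorithm side information, and Tsybakov and Likhanov \cite{TL} obtained $0.568$. We use Molle's bound, and check that it covers addressed acknowledgements.

Molle also studied Bernoulli populations, in which each user holds one packet with probability $p$. They are easier to resolve than Poisson populations, so upper bounds for them pass to the Poisson model as $p\to0$. Such bounds also limit finite-user systems, but only at loads above their own numerical constants. To reach $C$ itself we need the opposite comparison between the two populations.

For finitely many users, constant delay at loads below $1/e$ is obtained with weaker feedback in \cite{GMPS}. Polynomial backoff is stable at every load below one \cite{HLR}, although no backoff protocol is stable in the Poisson model \cite{GL}. Raghavan and Upfal \cite{RU} proved that long delays are unavoidable at high load within a class of protocols that includes backoff. Hybrid protocols, which contend at low load and poll at high load, are studied in \cite{Moh}. We know of no earlier result that locates the change from bounded to linear delay among all protocols.

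\subsection*{Contributions of the Paper}

Theorem~\ref{thm:main} gives the threshold described above. Its lower bound follows from Theorem~\ref{thm:lower}: for any rates with total above $C$, the delay is at least a constant times the mean interarrival time of the busiest user. This holds even if successful packets carry unlimited control information. In particular, the dependence of CIMA's delay on $N$ is optimal at every fixed load above $C$.

The main tool is Theorem~\ref{thm:static}, which shows that Bernoulli populations have no advantage over Poisson populations in the limit $p\to0$, uniformly in their size. Its proof trades false collisions for fictitious packets through a differential inequality. Trading one parameter for another by comparing derivatives is familiar from percolation \cite{AG}. Here the exchange has to be carried out online, by an algorithm that does not see the configuration.

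\subsection*{Organization}

Section~\ref{sec:model} defines the two models. Section~\ref{sec:protocol} describes a protocol for loads below $C$. Section~\ref{sec:analysis} states and proves the theorems, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendices A--E.

\subsection*{Notation}

Superscripts index users and subscripts index time. Logarithms are natural. The indicator of an event $E$ is $\one_E$, and $|S|$ is the size of a finite set $S$.

\section{System Model and Objective}\label{sec:model}

\subsection{System Model}

User $n\in\{1,\dots,N\}$ has $Q^n_t$ packets at the start of slot $t$, with $Q^n_0=0$. Its arrivals $A^n_t$ are Bernoulli variables of mean $\lambda^n$, independent over users and slots. Write
\[
\lambda=\sum_n\lambda^n\in(0,1),\qquad \mu=\max_n\lambda^n .
\]
The decision $U^n_t\in\{0,1\}$ indicates a transmission. A user with an empty queue cannot transmit. As in \cite{OT},
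\[
Q^n_{t+1}=Q^n_t-U^n_t\prod_{k\ne n}(1-U^k_t)+A^n_t .
\]
All users receive the same feedback after each slot. It is $0$ if nobody transmitted, $e$ if at least two users transmitted, and the index of the sender if exactly one did. The feedback in \cite{OT} omits this index; we call that \emph{plain ternary} feedback. Every protocol for plain ternary feedback is also a protocol in our model.

A protocol $g$ determines $U^n_t$ from the past arrivals and decisions of user $n$, the past feedback, and private and shared random variables that are independent of the arrivals. It may depend on $N$ and on all the rates.

\subsection{Capacity of the Infinite-Population Channel}

Place packets at the points of a unit-rate Poisson process on $[0,x]$. In each slot, a \emph{resolution algorithm} queries a Borel set, chosen measurably from the past feedback and its own randomness. The undelivered packets in the set transmit. The feedback is $0$, $e$, or the position of the single packet that transmitted, which is then delivered. The algorithm must stop, with all packets delivered, almost surely.

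Let $L(x)$ be the infimum of the expected number of slots. Following \cite{Pip}, but with the feedback just described, define
\begin{equation}\label{eq:C}
C=\sup_{x>0}\frac{x}{L(x)} .
\end{equation}

\subsection{Queueing Delay}

Let $Q_t=\sum_nQ^n_t$. In accordance with Little's law, the delay of a protocol $g$ is
\[
D^g=\frac1\lambda\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E Q_t .
\]
Since $Q^n_{t+1}\ge A^n_t$, we always have $D^g\ge1$.

\subsection{Objective}

We want to know how $D^*=\inf_gD^g$ grows with $N$ at a fixed total load.

\section{The Window Protocol}\label{sec:protocol}

\subsection{Preliminaries}

We use the binary splitting algorithm of \cite{Cap,TM}. Each contender has an independent sequence of fair bits. All contenders transmit. After a collision, those whose next bit is $0$ are resolved recursively, and then those whose next bit is $1$. The next two lemmas collect standard facts.

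\begin{lemma}\label{lm:split}
Binary splitting of $k\ge0$ contenders takes a number of slots with mean at most $1+6k$ and second moment at most $(1+3k^2)^2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:split}. \end{proof}

\begin{lemma}\label{lm:cap}
We have $L(x)/x\to1/C$ as $x\to\infty$, and $0.487\le C\le0.674$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:cap}. \end{proof}

\subsection{The Protocol}

Let $\lambda<C$. We apply the usual windowing construction to a nearly optimal resolution algorithm. By Lemma~\ref{lm:cap}, there are an integer $W$ and a resolution algorithm for $[0,\lambda W]$ with expected duration at most $W-4$. Choose $T_0$ so that it leaves at most $1/7$ packets undelivered after $T_0$ slots, on average. These choices depend only on $\lambda$.

Divide time into windows of $W$ slots. The arrivals of a window are served once that window has ended and all earlier windows have been served. Service has two stages.
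\begin{enumerate}
\item Using shared randomness, give the users fresh independent uniform positions in $[0,\lambda W]$. Each user with an arrival in the window acts as one packet at its position. Run the resolution algorithm for at most $T_0$ slots. The address of a successful user determines its position.
\item Run binary splitting among the users that still have packets from the window. This delivers one packet of each. Repeat until the first slot of a round is idle.
\end{enumerate}
The feedback tells all users when each stage ends.

\section{Performance Analysis}\label{sec:analysis}

The main result is the following.

\begin{theorem}\label{thm:main}
Fix $\lambda\in(0,1)$ and $\kappa\ge1$. In the model of Section~\ref{sec:model}, consider all $N$ and all rates with total $\lambda$ and $\mu\le\kappa/N$.
\begin{enumerate}
\item[(i)] If $\lambda<C$, then $D^*$ is bounded by a constant that depends only on $\lambda$ and $\kappa$.
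\item[(ii)] If $\lambda>C$, there is $c=c(\lambda)>0$ such that
\[
\frac{cN}{\kappa}\le D^*\le\frac{2N}{1-\lambda}.
\]
\end{enumerate}
\end{theorem}

We treat loads below $C$ in Section~\ref{sub:below}. The remaining subsections prove the lower bound.

\subsection{Delay Below Capacity}\label{sub:below}

\begin{theorem}\label{thm:upper}
For every $\lambda<C$ there are $\mu_0>0$ and $D_0<\infty$, depending only on $\lambda$, such that the window protocol has delay at most $D_0$ whenever $\mu\le\mu_0$.
\end{theorem}

\begin{proof}
Let $A$ be the number of arrivals in a window and $Y$ its service time. The pairs $(A,Y)$ of different windows are i.i.d. The second stage has at most $A+1$ rounds, each with at most $A$ contenders. Since $A$ is a sum of independent Bernoulli variables with mean $\lambda W$, Lemma~\ref{lm:split} bounds $\E Y^2$ by a constant depending only on $\lambda$. It also shows that the second stage takes at most $1+7r$ slots on average if it starts with $r$ packets.

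Couple each $A^n_t$ with a Poisson variable of mean $\lambda^n$, so that they differ with probability at most $(\lambda^n)^2$. Let $B$ be the event that some such pair in the window differs, or that some user has two arrivals in it. Then $\Pb(B)\le2W^2\mu$. Outside $B$, the contenders of the first stage coincide with a Poisson population on $[0,\lambda W]$. Hence
\[
\E Y\le(W-4)+1+7\cdot\tfrac17+\sqrt{2W^2\mu\,\E Y^2}\le W-1
\]
when $\mu$ is small enough.

The windows form a single-server queue with interarrival time $W$. By Kingman's inequality \cite{Kin}, the mean waiting time of a window is at most $\operatorname{Var}(Y)/(2(W-\E Y))\le\E Y^2$. This waiting time is independent of the window's own arrivals. Therefore
\[
D^g\le W+\E Y^2+\frac{\E[AY]}{\lambda W},
\]
which is bounded in terms of $\lambda$.
\end{proof}

\subsection{Preliminary Results for the Lower Bound}

We introduce a finite search model $\M(p,\sigma)$. Its other parameters are a finite set $\Omega$ of \emph{cells} and positive integers $T,b,m$. Each cell belongs to the \emph{occupied} set $X$ independently with probability $p$. There are also independent Bernoulli coins $\xi_1,\dots,\xi_T$ of mean $\sigma$. All cells are initially \emph{live}. An algorithm adaptively takes actions of two kinds.
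\begin{itemize}
\item \emph{Query.} There are at most $T$ queries. Query $t$ names a set $S_t$ of at most $b$ cells. The answer is $e$ if $S_t$ contains at least two live occupied cells, or if it contains exactly one and $\xi_t=1$. Otherwise the answer is the set of live occupied cells in $S_t$, and all cells of $S_t$ die.
\item \emph{Closing.} The algorithm names an earlier query set that has between $1$ and $m$ live cells. The answer is the set of live occupied cells in it, and all its cells die.
\end{itemize}
A cell that appears in an answer is \emph{found}. Let $V(p,\sigma)$ be the largest expected number of cells that an algorithm can find. A \emph{plain search} is one with $\sigma=0$, no closings and no limit on the size of a query.

In the Poisson model we also use an auxiliary action. An \emph{audit} of a set reveals and delivers all packets in it. We will implement audits by binary splitting.

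The first lemma says that adaptive queries cannot often single out unusually sparse or unusually dense sets. It is a counting argument in the spirit of \cite{Pip}.

\begin{lemma}\label{lm:count}
\begin{enumerate}
\item[(a)] In a plain search with at most $T$ queries, call a query \emph{quiet} if its set has exactly $b$ live cells and its answer is not $e$. Let $\beta=\Pb(\mathrm{Bin}(b,p)\le1)$. The probability of $k$ or more quiet queries is at most $2^T\beta^k$.
\item[(b)] Suppose an algorithm on a Poisson population makes at most $T$ queries and a bounded number of audits. Suppose the audited sets always have total length at most $\delta T$, where $0<\delta<1$. Then the audits deliver at most $2T/\log(1/\delta)$ packets on average.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:count}. \end{proof}

The next lemma is the central step. It says that false collisions cost no more than an increase in the density of occupied cells. The bound does not depend on $|\Omega|$ or $T$.

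\begin{lemma}\label{lm:trade}
Let $p_0,\sigma\in(0,1)$ and define $p$ by $1-p=(1-p_0)(1-\sigma)^{1/m}$. Then
\[
\frac{V(p_0,\sigma)}{p_0}\ge\frac{V(p,0)}{p}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:trade}. \end{proof}

The idea is as follows. While many cells of $S_t$ are live, a false collision in $S_t$ can still be explained by declaring one of them occupied. Just before this becomes impossible, a closing reveals whether an explanation is needed. The fictitious cells created in this way have a biased distribution. We remove the bias by adding other fictitious cells with a complementary distribution.

The last lemma says that packets which share a cell can be made to look like independent noise.

\begin{lemma}\label{lm:emulate}
Let $p_0=1-e^{-\nu}$, and let $K\ge1$ be an integer with $\nu/2\le\sigma^K$. Divide an interval of length $\nu|\Omega|$ into cells of length $\nu$, and call a cell occupied if it contains a packet of a Poisson population. Then any algorithm for $\M(p_0,\sigma)$ can be emulated exactly, using at most $T$ queries and $2T$ audits, all on unions of cells. The audited sets have at most $T(m+b/K)$ cells in total. Every cell found in the emulated run has had all its packets delivered.
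\end{lemma}
\begin{proof} See Appendix~\ref{app:emulate}. \end{proof}

\subsection{Bernoulli Populations}

\begin{theorem}\label{thm:static}
For every $\epsilon\in(0,1)$ there is $p_*>0$ with the following property. Let $0<p\le p_*$, let $\Omega$ be any finite set, and let $T\ge1$. If a plain search with $T$ queries leaves on average $u$ occupied cells unfound, then
\begin{equation}\label{eq:static}
p|\Omega|\le(C+\epsilon)T+7u .
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/7$. Choose $M\ge1$ with $(2M+3)e^{-M}\le8^{-1/\eta}$, and set
\[
\delta=e^{-12/\eta},\quad \rho=\delta/8,\quad K=\lceil8M/\delta\rceil,\quad \sigma=\eta\rho/2,\quad p_*=\sigma^K .
\]
For $p\le p_*$ let $b=\lceil M/p\rceil\le2M/p$ and $m=\lceil\rho/p\rceil\le2\rho/p$.

Write $x=p|\Omega|$. Each query finds at most one cell, so $x\le T+u$. Running the search on several disjoint copies of $\Omega$ multiplies $x$, $T$ and $u$ by the same factor. We may therefore assume $T\ge6/\eta$. Let $T'=T+\lceil\eta T\rceil\le(1+2\eta)T$.

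\emph{Step 1: bounding the size of queries.}
To answer a query of the given search, divide its set, less the cells whose status is already known, into blocks of $b$ cells and at most one smaller block. Query the blocks in turn. If one returns $e$, the answer is $e$. Otherwise the status of every cell in the set is known, and the answer can be computed.

Each original query uses at most one query that is not quiet. Stop after $T'$ queries. If the original search is then unfinished, there have been at least $\eta T$ quiet queries. Since $\beta\le(2M+3)e^{-M}$, Lemma~\ref{lm:count}(a) bounds the probability of this by $2^{2T}8^{-T}=2^{-T}$. The expected number of cells lost by stopping is at most $T2^{-T}\le1$. Thus, with parameters $T',b,m$,
\[
V(p,0)\ge x-u-1 .
\]

\emph{Step 2: allowing false collisions.}
Let
\[
\nu=-\log(1-p)+\frac1m\log(1-\sigma),\qquad p_0=1-e^{-\nu}.
\]
Then $\nu\ge p-2\sigma p/\rho=(1-\eta)p$, $\nu\le2p$ and $p_0\le p$. By Lemma~\ref{lm:trade}, an optimal algorithm for $\M(p_0,\sigma)$ leaves on average
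\[
p_0|\Omega|-V(p_0,\sigma)\le\frac{p_0}{p}\bigl(x-V(p,0)\bigr)\le u+1
\]
occupied cells unfound.

\emph{Step 3: passing to a Poisson population.}
Since $\nu/2\le p\le\sigma^K$, Lemma~\ref{lm:emulate} applies to this algorithm. The audited length is at most
\[
T'(m+b/K)\nu\le T'(4\rho+4M/K)\le\delta T' .
\]
By Lemma~\ref{lm:count}(b), the audits deliver at most $\eta T'/6$ packets on average. The expected number of packets beyond the first in a cell is at most $\nu^2/2$. So the expected number of packets left at the end is at most
\[
u+1+|\Omega|\nu^2/2\le u+1+2px .
\]
Deliver these by one final audit of the whole interval.

\emph{Step 4: paying for the audits.}
Run $J$ independent copies on disjoint intervals. Let each copy proceed until it requests an audit or finishes. Then carry out all requested audits by a single run of binary splitting on their union, and repeat. There are at most $2T'+1$ such runs.

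For the bits of a packet use the binary digits of its relative position in its cell. These are still independent and fair, because all other queries are unions of cells and an audit empties the cells that it covers. The positions reported in the feedback give each copy the result of its audit.

This is a resolution algorithm. By \eqref{eq:C} and Lemma~\ref{lm:split},
\[
\frac{J\nu|\Omega|}{C}\le JT'+(2T'+1)+6J\Bigl(\frac{\eta T'}6+u+1+2px\Bigr).
\]
Divide by $J$ and let $J\to\infty$. Using $C\le1$, $12p\le\eta$ and $6\le\eta T$, we get
\[
(1-\eta)x\le C(1+\eta)(1+2\eta)T+6u+\eta T+\eta x .
\]
Since $(1+\eta)(1+2\eta)\le1+4\eta$ and $x\le T+u$, it follows that $x\le(C+7\eta)T+7u$.
\end{proof}

\begin{remark}
Define the Bernoulli capacity $C(p)$ as in \eqref{eq:C}, using plain searches that must find every occupied cell. Run such a search on $J$ independent copies and stop after $(1+\epsilon)J$ times its expected duration. By the law of large numbers $u=o(J)$. Theorem~\ref{thm:static} therefore gives $\limsup_{p\to0}C(p)\le C$.
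\end{remark}

\subsection{Delay Above Capacity}

\begin{theorem}\label{thm:lower}
For every $\lambda\in(C,1)$ there is $c=c(\lambda)>0$ such that
\[
D^g\ge c/\mu
\]
for every $N$, all rates with total $\lambda$, and every protocol $g$. This remains true if each successful transmission reveals to all users everything that its sender knows.
\end{theorem}

\begin{proof}
Let $\epsilon=(\lambda-C)/4$, $p=\min(p_*,\epsilon)$ and $c=\epsilon p/8$, where $p_*$ comes from Theorem~\ref{thm:static}. If $\mu>p$, the claim follows from $D^g\ge1$. Otherwise let $T=\lfloor p/\mu\rfloor\ge p/(2\mu)$. We show that for every $t$,
\begin{equation}\label{eq:window}
\E Q_t+7\,\E Q_{t+T}\ge2\epsilon T .
\end{equation}
Averaging over $t$ then gives $D^g\ge\epsilon T/4\ge c/\mu$.

Sample all of the protocol's randomness and the history before slot $t$. Generate the arrivals in slots $t,\dots,t+T-1$ as follows, independently for different users.
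\begin{itemize}
\item If $Q^n_t>0$, sample all these arrivals of user $n$.
\item If $Q^n_t=0$, first decide whether the user has at least two arrivals. If so, sample them.
\item In the remaining case, the conditional probability of one arrival is
\[
r_n=\frac{T\lambda^n}{1-\lambda^n+T\lambda^n}\le T\lambda^n\le p .
\]
With probability $r_n/p$, declare the user a \emph{candidate} and give it a uniform potential arrival slot. Otherwise it has no arrival.
\end{itemize}
Let $\Omega$ be the set of candidates. Finally, let each candidate receive its potential arrival independently with probability $p$, and call it occupied if it does. The arrivals have the correct distribution.

Condition on everything except this final choice. We emulate the next $T$ slots by a plain search on $\Omega$. Given the feedback so far, the decision of every noncandidate is known, and so is that of every candidate already found. A candidate that is not occupied has an empty queue and is silent.

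In each slot, query the set of candidates, not yet found, that would transmit if they were occupied. If the answer is $e$, the channel feedback is $e$. Otherwise all transmitters are known, and the feedback can be computed. The same is true of anything that a successful sender reveals.

An occupied candidate that is never found still holds its packet at time $t+T$. Applying \eqref{eq:static} and removing the conditioning gives
\[
\E\bigl[p|\Omega|\bigr]\le(C+\epsilon)T+7\,\E Q_{t+T}.
\]
On the other hand, since $T\lambda^n\le p\le\epsilon$,
\[
\E\bigl[p|\Omega|\bigr]=\sum_n\Pb(Q^n_t=0)\,T\lambda^n(1-\lambda^n)^{T-1}
\ge(1-p)\lambda T-p\,\E Q_t\ge(\lambda-\epsilon)T-\E Q_t .
\]
These two inequalities imply \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \cite[Theorem 2]{OT}, CIMA has delay at most $2N/(1-\lambda)$ for all rates with total $\lambda<1$. Together with Theorem~\ref{thm:lower}, this gives (ii). For (i), use Theorem~\ref{thm:upper} if $\mu\le\mu_0$. Otherwise $N<\kappa/\mu_0$, and the delay of CIMA is bounded.
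\end{proof}

\begin{remark}\label{rem:plain}
Let $C'$ be the capacity \eqref{eq:C} under plain ternary feedback, so that $0.487\le C'\le C$. The window protocol uses addresses only if its resolution algorithm uses positions. With plain ternary feedback, and rates as in Theorem~\ref{thm:main}, the optimal delay is therefore bounded for $\lambda<C'$ and of order $N$ for $\lambda>C$. We do not prove that $C'=C$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With addressed acknowledgements and rates $O(1/N)$, the optimal delay at any fixed load other than $C$ is either bounded or linear in the number of users. Above $C$, neither signaling through collisions, nor knowledge of the rates, nor control information in packets can improve on CIMA's order of growth in $N$. Any future upper bound on $C$ will extend the range of loads known to require linear delay, whatever the method of its proof.

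Three questions remain. We have not determined the delay at $\lambda=C$. The constant $c(\lambda)$ given by our proof is doubly exponentially small in $1/(\lambda-C)$, and we have not tried to find its true order. Finally, our emulations use the address of a successful packet, so the exact threshold under plain ternary feedback is located only as in Remark~\ref{rem:plain}.

\appendices

\section{}\label{app:split}
\begin{proof}[Proof of Lemma~\ref{lm:split}]
The number of slots is one plus twice the number of collisions. The expected number of collisions at depth $d\ge0$ is at most $\min(2^d,k^22^{-d-1})$. The depths with $2^d\le k$ contribute at most $2k$, and the others at most $k$. This bounds the mean.

The number of collisions is also at most the sum, over pairs of contenders, of the number of slots in which both transmit. Each term is geometric with second moment $6$. Minkowski's inequality gives the second bound.
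\end{proof}

\section{}\label{app:cap}
\begin{proof}[Proof of Lemma~\ref{lm:cap}]
The function $L$ is subadditive, and $L(x)\le1+6x$ by Lemma~\ref{lm:split}. Fekete's lemma gives the limit. The first-come first-served splitting algorithm resolves long intervals at a rate above $0.487$ packets per slot with plain ternary feedback \cite{Gal}, so $C\ge0.487$.

The upper bound is Molle's argument \cite{Mol}. At each query, scan the unexplored part of the set from left to right and reveal the packets met. Stop as soon as two transmitters are known, counting those revealed earlier. This determines the feedback, including a successful position, and leaves a Poisson process on the unexplored region.

Call a slot wasted if it is not a success. If the set contains a previously revealed undelivered packet, at most one new packet is revealed, and only in a wasted slot. Otherwise let $y$ be the unexplored length of the set. The ratio of the expected number of new packets to the probability of waste is
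\[
\frac{2-2e^{-y}-ye^{-y}}{1-ye^{-y}}=2+\frac{y-2}{e^y-y}\le2.06 .
\]
Every packet must be revealed, so at least $x/2.06$ slots are wasted on average. Hence $L(x)\ge x+x/2.06$ and $C\le2.06/3.06<0.674$.
\end{proof}

\section{}\label{app:count}
\begin{proof}[Proof of Lemma~\ref{lm:count}]
Fix the algorithm's randomness. For each $I\subseteq\{1,\dots,T\}$ define an artificial run. A query whose index is in $I$ is answered $e$, whatever its set contains. Any other query is answered truthfully if the true answer is not $e$, and the run is aborted otherwise. Audits are truthful. In (b), also abort before any audit that would exceed the budget $\delta T$.

The true run equals one of these $2^T$ artificial runs, which is not aborted. In an artificial run an answer $e$ carries no information. So, until the run is aborted, the part of the population not covered by a truthful answer keeps its original distribution, conditionally on the past.

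(a) In an artificial run, a query outside $I$ with $b$ live cells avoids aborting with conditional probability $\beta$. The probability of $k$ quiet queries is thus at most $\beta^k$. Sum over $I$.

(b) Let $Z$ be the number of packets delivered by audits, and let $\theta=\log(1/\delta)$. In an artificial run, an audit of length $y$ delivers a conditionally Poisson number of packets with mean at most $y$. Hence
\[
\E e^{\theta Z}\le\exp\bigl((e^\theta-1)\delta T\bigr)\le e^T
\]
in each artificial run. In the true run, $\E e^{\theta Z}\le(2e)^T$. Jensen's inequality gives $\E Z\le2T/\theta$.
\end{proof}

\section{}\label{app:trade}
\begin{proof}[Proof of Lemma~\ref{lm:trade}]
There are finitely many deterministic algorithms. The expected number of cells found by each is a polynomial in the two parameters of the model, and randomization does not increase the maximum. Hence $V$ is Lipschitz.

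Fix $s\in(0,\sigma)$ and put $a=1/(m(1-s))$. For $q\in[p_0,p]$ and small $h>0$, let $q'=q+(1-q)ah$. We will prove
\begin{equation}\label{eq:diff}
\frac{V(q,s+h)}{q}\ge\frac{V(q',s)}{q'}-O(h^2).
\end{equation}
The error is uniform in $q$. It may depend on $s$ and on all other parameters.

This implies the lemma. Define $q(s)$ by $(1-q(s))(1-s)^{1/m}=1-p$. Then $q(0)=p$, $q(\sigma)=p_0$ and $dq/ds=-(1-q(s))a$. Taking $q=q(s+h)$ in \eqref{eq:diff} gives $q'=q(s)+O(h^2)$. So the continuous function $V(q(s),s)/q(s)$ has a nonnegative lower right derivative on $(0,\sigma)$. It is therefore nondecreasing on $[0,\sigma]$.

To prove \eqref{eq:diff}, fix a deterministic algorithm $\A$, padded to make exactly $T$ queries. Write $\run(Z,\xi)$ for its run on the occupied set $Z$ with coins $\xi$. Expectations below refer to $\M(q,s)$. Let $R(\cdot)$ denote the expected number of cells that an algorithm finds in that model.

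\emph{Step 1: showing $\A$ a modified run.}
Our algorithms pass the actions of $\A$ to the model, but may show $\A$ different answers. They keep a list $H$ of cells that are to count as live and occupied in the shown run.

An answer $e$ is shown unchanged. After any other answer, the cells found are added to $H$. The content of the set in the shown run is then known. The algorithm shows the answer that the rules prescribe, and removes from $H$ the cells that this answer finds. Cells found by an extra closing, not requested by $\A$, are also added to $H$.

An unknown coin is needed only when the model answers $\emptyset$ to a query $t$ whose set contains one cell of $H$. In that case $\xi_t$ has had no effect. The algorithm tosses its own coin of mean $s$, which we may identify with $\xi_t$.

A cell that is dead in the shown run is dead in the model. So every closing requested by $\A$ is either permitted or unnecessary. Every cell of $X$ found in the shown run has also been found in the model.

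To \emph{insert} $y$ at an action means to add $y$ to $H$ after the model has answered, but before an answer is shown. We use the following property.
\begin{quote}
(P) Suppose the run shown so far is the beginning of $\run(X,\xi)$, and $y$ is live in it just before the current action. Then inserting $y$ makes the whole shown run equal to $\run(X\cup\{y\},\xi)$. If $y$ stays live to the end of $\run(X,\xi)$, the two runs coincide.
\end{quote}
Indeed, all earlier actions whose sets contain $y$ were queries answered $e$. Occupying $y$ does not change those answers.

\emph{Step 2: notation.}
Let $f$ be the number of cells found in $\run(X,\xi)$. Let $f_y$ be the number of cells \emph{of $X$} found in $\run(X\cup\{y\},\xi)$.

Fix a query index $t$. Let $\xi^{t,0}$ and $\xi^{t,1}$ be $\xi$ with $\xi_t$ set to $0$ and $1$, and let $f^{t,0}$ and $f^{t,1}$ be the corresponding values of $f$. Let $L_t$ be the set of live cells of $S_t$ just before query $t$ in $\run(X,\xi)$. Define
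\[
E_t=\{|L_t\cap X|=1\},\qquad G_t=E_t\cap\{|L_t|>m\}.
\]
On $E_t$, call the occupied cell $x$.

Suppose $|L_t|>m$ and query $t$ is answered $e$. The \emph{critical action} is the first later action after which $S_t$ has at most $m$ live cells. On $G_t$, let $L^*_t$ be the set of live cells of $S_t$, other than $x$, just before the critical action of $\run(X,\xi^{t,1})$. If there is no critical action, use the end of that run. Then $|L^*_t|\ge m$. Put
\[
\bar f_t=\frac1{|L^*_t|}\sum_{y\in L^*_t}f_y .
\]

On $G_t$, for $y\in L_t\setminus\{x\}$, query $t$ of $\run(X\cup\{y\},\xi)$ contains two live occupied cells. That run therefore does not depend on $\xi_t$, and we may apply (P) with $\xi^{t,1}$ in place of $\xi$. None of $E_t$, $G_t$, $f^{t,0}$, $f^{t,1}$ and $\bar f_t$ depends on $\xi_t$. Define
\[
\Delta_t=\E\bigl[\one_{E_t}(f^{t,1}-f^{t,0})\bigr],\qquad
\Gamma_t=\E\bigl[\one_{G_t}(\bar f_t-f^{t,0})\bigr].
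\]
Outside $E_t$ we have $f^{t,1}=f^{t,0}$. So the expected number of cells that $\A$ finds in $\M(q,s+h)$ is
\begin{equation}\label{eq:plain}
\E f+h\sum_t\Delta_t+O(h^2).
\end{equation}

\emph{Step 3: repairing query $t$.}
Algorithm $\mathcal B_t$ follows $\A$, and intervenes only if query $t$ is answered $e$.
\begin{itemize}
\item If $|L_t|\le m$, it closes $S_t$ before showing the answer. If the closing finds exactly one cell, it shows that cell as the answer. Otherwise it shows $e$.
\item If $|L_t|>m$, it shows $e$ and continues to the critical action, if there is one. It withholds the answer to that action and closes $S_t$, if $S_t$ still has live cells. It now knows $L_t\cap X$. If this is a single cell, it inserts a uniform element of $L^*_t$ at the withheld action. Otherwise it inserts nothing.
\end{itemize}
Outside $E_t\cap\{\xi_t=1\}$, the shown run is $\run(X,\xi)$. On that event, it is $\run(X,\xi^{t,0})$ if $|L_t|\le m$. If $|L_t|>m$, then by (P) it is $\run(X\cup\{y\},\xi)$ for a uniform $y\in L^*_t$. Consequently,
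\begin{equation}\label{eq:repair}
R(\mathcal B_t)-\E f\ge s(\Gamma_t-\Delta_t).
\end{equation}

\emph{Step 4: complementary insertions.}
For $y\in\Omega$, algorithm $\mathcal I_y$ follows $\A$ until the action that kills $y$, if there is one. Normally it inserts $y$ at that action, and then it finds at least $f_y$ cells by (P).

There is one exception: the action is a query $t$ with $|L_t|>m$ and with answer $\{x\}$, where $x\ne y$. For a given $t$, this happens exactly when $G_t$ holds, $\xi_t=0$ and $y\in L_t\setminus\{x\}$. Let $\ell=|L_t|-1\ge m$.

In the exceptional case, with probability $m/\ell$, the algorithm shows the true answer and never inserts anything. Otherwise it shows $e$, keeps $x$ in $H$, and continues to show $\run(X,\xi^{t,1})$ with one insertion pending. Let $P$ denote the current set of live cells of $S_t$ in that run, other than $x$.
\begin{itemize}
\item Suppose an action before the critical one kills $j\ge1$ cells of $P$. Then $j\le|P|-m$. With probability $j/(|P|-m)$, the algorithm inserts a uniformly chosen one of these $j$ cells at that action.
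\item If the insertion is still pending at the critical action, the algorithm inserts a uniform element of $P=L^*_t$.
\end{itemize}

Given $X$ and $\xi$, induction shows that the insertion is pending with probability $(|P|-m)/\ell$. Hence each cell of $L_t\setminus\{x\}$ killed before the critical action is inserted with probability $1/\ell$. The remaining probability $(|L^*_t|-m)/\ell$ is spread uniformly over $L^*_t$. By (P), this description of the shown run is also valid if the run ends without a critical action. The conditional expected number of cells found is therefore at least
\[
\frac1\ell\Bigl(\sum_{z\in L_t\setminus\{x\}}f_z-m\bar f_t+mf^{t,0}\Bigr).
\]
This bound is the same for all $\ell$ cells $y\in L_t\setminus\{x\}$. Sum over all $y\in\Omega$ and use $\Pb(\xi_t=0)=1-s$ to get
\begin{equation}\label{eq:insert}
\sum_y\bigl(R(\mathcal I_y)-\E f\bigr)\ge\sum_y\E[f_y-f]-m(1-s)\sum_t\Gamma_t .
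\end{equation}

\emph{Step 5: cancellation.}
For small $h$, choose each $\mathcal B_t$ with probability $h/s$, each $\mathcal I_y$ with probability $ah$, and $\A$ with the remaining probability. Run the chosen algorithm in $\M(q,s+h)$.

Changing the noise from $s$ to $s+h$ changes the performance of $\mathcal B_t$ and $\mathcal I_y$ by $O(h)$, and these are chosen with probability $O(h)$. Combine \eqref{eq:plain}, \eqref{eq:repair} and \eqref{eq:insert}. The terms $\Delta_t$ cancel. Since $am(1-s)=1$, so do the terms $\Gamma_t$. We obtain
\begin{equation}\label{eq:mix}
V(q,s+h)\ge\E f+ah\sum_y\E[f_y-f]-O(h^2).
\end{equation}

Now form $X'$ by adding each cell to $X$ independently with probability $ah$. Up to $O(h^2)$, the right side of \eqref{eq:mix} is the expected number of cells of $X$ found in $\run(X',\xi)$. The set $X'$ has density $q'$, and given $X'$, each of its cells lies in $X$ with probability $q/q'$. So this expected number is $q/q'$ times the expected number of cells that $\A$ finds in $\M(q',s)$. Maximizing over the finitely many choices of $\A$ proves \eqref{eq:diff}.
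\end{proof}

\section{}\label{app:emulate}
\begin{proof}[Proof of Lemma~\ref{lm:emulate}]
The noise in $\M(p_0,\sigma)$ has an equivalent description. Give each occupied cell $x$ independent Bernoulli bits $\gamma_{x,1},\gamma_{x,2},\dots$ of mean $\sigma$. If $x$ is the only live occupied cell in the $j$th query set that contains it, use $\gamma_{x,j}$ as the coin. No bit is used twice, so the law of a run is unchanged.

In the Poisson population, cells are occupied independently with probability $p_0$. Call a cell \emph{crowded} if it initially has at least two packets. Given the occupied set, its cells are crowded independently with probability
\[
r=1-\frac{\nu}{e^\nu-1}\le\frac\nu2\le\sigma^K .
\]
Let $\pi$ be the law of $K$ independent Bernoulli bits of mean $\sigma$, and let $\pi_1$ be the point mass at $(1,\dots,1)$. Since $r\le\sigma^K$,
\[
\pi_0=\frac{\pi-r\pi_1}{1-r}
\]
is a probability law.

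For each cell, the emulator draws $K$ bits with joint law $\pi_0$, followed by independent Bernoulli bits of mean $\sigma$. Let $\gamma_x$ be this sequence if $x$ is not crowded. If $x$ is crowded, replace its first $K$ bits by ones. Given the occupied set, all the bits $\gamma_{x,j}$ are then independent with mean $\sigma$. It remains to produce the answers that correspond to these bits.

The emulator makes the same queries as the algorithm. After each query, it audits the cells that have just appeared in their $K$th query set. It answers a closing by auditing the at most $m$ cells of the set that are live in the emulated run. It remembers every cell whose packets have been delivered, and it knows whether that cell was crowded.

Suppose a query produces a collision on the channel. Then either two cells with undelivered packets lie in the set, or one such cell is crowded. Cells with undelivered packets are live in the emulated run. A crowded cell with undelivered packets has not been audited, so this is at most its $K$th query and its current bit is $1$. In both cases the correct answer is $e$.

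Suppose there is no collision. Then all packets in the set have now been delivered. The emulator knows its occupied cells and their bits, and computes the correct answer.

There are at most $T$ closings, which cover at most $mT$ cells. There are at most $T$ other audits. They cover at most $bT/K$ cells, because each query set has at most $b$ cells. A cell is reported as found only after all its packets have been delivered.
\end{proof}

\begin{thebibliography}{99}
\bibitem{OT} Y. Ouyang and D. Teneketzis, ``A common information-based multiple access protocol achieving full throughput and linear delay,'' arXiv:1506.08417, 2015.
\bibitem{Cap} J. I. Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.
\bibitem{TM} B. S. Tsybakov and V. A. Mikhailov, ``Free synchronous packet access in a broadcast channel with feedback,'' \emph{Probl. Inf. Transm.}, vol. 14, no. 4, 1978.
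\bibitem{Gal} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 2, 1985.
\bibitem{Pip} N. Pippenger, ``Bounds on the performance of protocols for a multiple-access broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 2, 1981.
\bibitem{Mol} M. L. Molle, ``On the capacity of infinite population multiple access protocols,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 3, 1982.
\bibitem{TL} B. S. Tsybakov and N. B. Likhanov, ``Upper bound on the capacity of a random multiple-access system,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, 1987.
\bibitem{GMPS} L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, ``Contention resolution with constant expected delay,'' \emph{J. ACM}, vol. 47, no. 6, 2000.
\bibitem{HLR} J. H{\aa}stad, T. Leighton, and B. Rogoff, ``Analysis of backoff protocols for multiple access channels,'' \emph{SIAM J. Comput.}, vol. 25, no. 4, 1996.
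\bibitem{GL} L. A. Goldberg and J. Lapinskas, ``The instability of all backoff protocols,'' arXiv:2602.21315, 2026.
\bibitem{RU} P. Raghavan and E. Upfal, ``Stochastic contention resolution with short delays,'' \emph{SIAM J. Comput.}, vol. 28, no. 2, 1998.
\bibitem{Moh} A. Mohan, A. Chattopadhyay, S. V. Vatsa, and A. Kumar, ``A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing,'' arXiv:2105.11213, 2021.
\bibitem{AG} M. Aizenman and G. Grimmett, ``Strict monotonicity for critical points in percolation and ferromagnetic models,'' \emph{J. Stat. Phys.}, vol. 63, 1991.
\bibitem{Kin} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\end{thebibliography}

\end{document}
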